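# Realising Prescribed Influences in Epistemic Graphs with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which patterns of influence the constraints of an epistemic graph can produce. A specification lists pairs of arguments whose relation must, or must not, be effective when the beliefs in certain other arguments are fixed at exact values. For linear constraints that only express conflict, we characterise the realisable specifications. Recognising them is NP-complete, and takes polynomial time when the number of fixed arguments is bounded. For non-strict linear constraints in general, realisability is undecidable, even when each requirement fixes at most one argument. More strongly, no algorithm separates the specifications realised by an acyclic graph with finitely many two-argument linear support constraints from those realised by no closed convex set of belief assignments. We also show that the number of non-strict linear constraints needed has no computable bound, and that some specifications need infinitely many.

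## 1 Introduction

A modeller often knows how an agent's opinions hang together before knowing any numbers. She may know that belief in one argument restricts belief in another, and that the restriction disappears once a third belief is settled. Epistemic graphs, introduced by Hunter, Polberg and Thimm [5], give such statements a precise meaning. A relation is *effective* if changing the belief in its source, while certain other beliefs stay fixed, can change which beliefs in its target are admissible.

In [5], the constraints are given and effectiveness is read off from them. We study the reverse task: **given a description of which relations should be effective, are there constraints that fit it?**

### Requirements

We focus on the following two demands.

**Prescribed influence.** The modeller names relations that must be effective and relations that must not be, each relative to a set of arguments held fixed.

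**Tractable constraints.** The constraints should be linear inequalities. For finitely many non-strict linear inequalities on the beliefs in individual arguments, satisfiability and entailment can be solved in polynomial time [15].

The two demands can be incompatible.

**Example 1.** A homeowner is considering five arguments:

- $A$: a bonus will be paid this year.
- $B$: we should replace the kitchen.
- $A'$: building materials will become cheaper.
- $B'$: we should replace the roof.
- $C$: we can afford to renovate.

He reports that his belief in $A$ restricts his belief in $B$, but no longer does so once his belief in $C$ is fixed. He says the same of $A'$ and $B'$. He also reports that neither of $A,B$, taken alone, restricts either of $A',B'$.

Disjunctive constraints can model him. Let $A$ and $B$ share a belief $b_1\in\{0,1\}$, let $A'$ and $B'$ share a belief $b_2\in\{0,1\}$, and give $C$ the belief $(b_1+2b_2)/3$. As we will see in Example 2, non-strict linear constraints cannot.

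### State of the Art

Ineffectiveness is a form of conditional independence, known as variation independence in statistics [2] and as embedded multivalued dependency in database theory. The implication problem for such statements is undecidable over arbitrary relations [4], as is its probabilistic counterpart [8, 10]. These results do not settle our question, because their models are discrete structures of unbounded size. Here every variable is a single real number and the model is convex. In the other direction, patterns of Reichenbach's conjunctive forks, which also condition on one variable at a time, can be recognised in polynomial time [1]. We know of no earlier study of realisability by convex sets.

### Our Proposal

We treat the design of constraints as a decision problem, and find that the answer depends on the kind of influence allowed. Our contributions are:

1. a characterisation of the specifications realisable by linear conflict constraints;
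2. a translation of equations between homeomorphisms of an interval into specifications in which each requirement mentions at most three arguments;
3. our main result, that realisability of such specifications is undecidable for every class of epistemic graphs between the finite acyclic graphs with linear support constraints and the graphs with a closed convex set of belief assignments.

The specifications in our reduction are all realisable by disjunctive constraints on sixteen belief values. The undecidability is therefore caused by the demand for convexity.

### Outline of the Paper

Section 2 fixes the notation. Section 3 treats conflict, Section 4 relates support to equations, and Section 5 establishes undecidability. Section 6 covers related work and Section 7 discusses the results. Proofs are in the appendix.

## 2 Preliminaries

Let $N$ be a finite set of arguments. A *belief distribution* is a probability distribution $P$ on $2^N$. For a Boolean combination $\alpha$ of arguments, $P(\alpha)$ is the total probability of its models. An *epistemic atom* compares an expression $p(\alpha_1)\pm\dots\pm p(\alpha_k)$ with a number in $[0,1]$.

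An *epistemic graph* is a labelled directed graph on $N$ together with a set $\mathcal C$ of constraints, which are Boolean combinations of atoms [5]. We assume that $\mathcal C$ is consistent. It may be infinite, and we call the graph *finite* if $\mathcal C$ is finite. The *belief set* of the graph is
$$K=\{(P(A))_{A\in N} : P\text{ satisfies }\mathcal C\}\subseteq[0,1]^N .$$
For $S\subseteq N$, we write $K_S$ for the projection of $K$ onto the coordinates in $S$.

Every linear inequality with rational coefficients can be written as an atom. One clears denominators, repeats terms, and uses $p(A\lor\neg A)$ and $p(A\land\neg A)$ for $1$ and $0$. Every point of $[0,1]^N$ comes from a product distribution. Hence, if the constraints mention only beliefs in individual arguments, $K$ is simply their solution set.

**Definition 2.1.** An epistemic graph is:

- **convex** if its belief set is closed and convex;
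- **linear** if every constraint is an atom using $\le$, $\ge$ or $=$;
- a **support graph** if it is acyclic, all arcs are labelled $+$, and every constraint has the form $p(B)\ge a\,p(A)-b$, where $(A,B)$ is an arc, $a$ and $b$ are rational, and $a>0$.

Support graphs are linear, and linear graphs are convex. The belief set of a finite linear graph is a polytope.

Let $A\ne B$ and $G\subseteq N\setminus\{A,B\}$. The relation $(A,B)$ is *effective* with respect to $G\cup\{A\}$ if there are two assignments of beliefs to $G\cup\{A\}$, each consistent with $\mathcal C$, that agree on $G$ and admit different sets of beliefs in $B$. This is the definition in [5] with exact constraint combinations, as used in the examples there.

We write $A\perp B\mid G$ if the relation is not effective. Explicitly, this means that for all $x,y\in K$ agreeing on $G$, some $z\in K$ agrees with $x$ on $G\cup\{A\}$ and with $y$ on $B$. The condition is symmetric in $A$ and $B$, and makes sense for any nonempty $K\subseteq[0,1]^N$. It is unchanged when a bijection is applied to each coordinate separately. We omit $G$ when it is empty.

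**Definition 2.2.** A **specification** is a finite set of **independence requirements** $A\perp B\mid G$ and **effectiveness requirements** $A\not\perp B\mid G$. Its **order** is the largest size of a set $G$ occurring in it. A nonempty set $K$, or an epistemic graph with belief set $K$, **realises** the specification if all the requirements hold in $K$.

**Example 2.** The specification in Example 1 has order one. Suppose that a convex graph realises it. Since $A\not\perp B$, some admissible beliefs $a$ in $A$ and $b$ in $B$ are incompatible. Each leaves an interval of possible beliefs in $C$. These two intervals are disjoint, because $A\perp B\mid C$.

The interval left by any belief in $A'$ meets both of them, so it contains the gap between them. The same is true for $B'$. Thus $A'\perp B'\mid C$ gives $A'\perp B'$, a contradiction.

## 3 Conflict Constraints

A *conflict constraint* has the form $\sum_A c_A\,p(A)\le c$ with rational coefficients $c_A\ge0$. A familiar instance is $p(A)+p(B)\le1$ for an attack. Such constraints give *downward closed* belief sets: lowering beliefs never causes a violation. Some non-linear constraints, such as $p(A)>0.5\rightarrow p(B)\le0.5$, share this property.

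**Definition 3.1.** A set $H\subseteq N$ **fits** a requirement $A\perp B\mid G$ or $A\not\perp B\mid G$ if $\{A,B\}\subseteq H\subseteq G\cup\{A,B\}$.

**Proposition 3.2.** *For a specification $\Sigma$, the following are equivalent:*

1. *$\Sigma$ is realised by a downward closed set.*
2. *Every effectiveness requirement of $\Sigma$ is fitted by a set that fits no independence requirement of $\Sigma$.*
3. *$\Sigma$ is realised by conflict constraints, at most one for each effectiveness requirement.*

*Deciding these conditions is NP-complete, and takes polynomial time for each fixed order.*

In particular, a specification of order zero has a finite linear realisation unless it requires some pair to be both effective and ineffective. Order one is therefore the first place where linear realisability can be hard.

## 4 Support Constraints and Equations

In a convex graph, the greatest belief in $W$ permitted by a belief $x$ in $V$ is a concave function of $x$. Suitable independence requirements force these functions to compose. We use this to express equations between functions.

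### 4.1 Equation Systems

An increasing homeomorphism between nondegenerate compact intervals is **tame** if it is an indefinite integral of $\exp\varphi$, for a function $\varphi$ of bounded variation. Piecewise linear (PL) homeomorphisms with finitely many pieces are tame. A PL map is *rational* if the endpoints and corners of its graph have rational coordinates.

**Definition 4.1.** An **equation system** $\mathcal E$ is a finite set of equations between group words in finitely many unknowns, without constants, together with a distinguished unknown $w$. A **solution** assigns to the unknowns increasing homeomorphisms of one compact interval so that the equations hold under composition. It is **proper** if $w$ is not assigned the identity.

By adding unknowns for inverses and subwords, we can present any system by a finite set $\Gamma$ of symbols and a set $T\subseteq\Gamma^3$, where $(f,g,k)\in T$ stands for $fg=k$. We assume that $\Gamma$ contains distinct symbols $1$ and $w$, and that $T$ contains $(1,g,g)$ and $(g,1,g)$ for every $g\in\Gamma$.

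### 4.2 The Translation

The specification for $\mathcal E$ has the following *core arguments*:

- $X$, $Y$ and $Z$;
- $E_g$, $E'_g$ and $E''_g$ for each $g\in\Gamma$;
- $Q_{fgk}$ for each $(f,g,k)\in T$.

They are the corners, sides and faces of a family of triangles. We record incidence by a relation $\prec$:
$$X,Y\prec E_g,\qquad Y,Z\prec E'_g,\qquad X,Z\prec E''_g,\qquad E_g,\,E'_f,\,E''_k\prec Q_{fgk}.$$

There are eight further arguments $L_i,R_i$ for $1\le i\le4$. Let $M_1=M_4$ be the set of all core arguments, and let $M_2=\{X,E_1\}$ and $M_3=\{Y,E_w\}$.

**Definition 4.2.** The specification $\Sigma(\mathcal E)$ consists of:

- **(S1)** $L_i\not\perp R_i$ for all $i$;
- **(S2)** $L_i\perp R_i\mid V$ for all $i$ and all $V\in M_i$;
- **(S3)** $L_1\perp L_i$ and $R_1\perp R_i$ for $i>1$;
- **(S4)** $L_i\perp R_j$ for $i>j$, and $L_2\perp R_3$;
- **(S5)** $L_i\perp W\mid V$ for $i>1$ and $V\prec W$ in $M_i$, and $V\perp R_1\mid W$ for all $V\prec W$;
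- **(S6)** $U\perp W\mid V$ for all $U\prec V\prec W$.

The first and fourth pairs mark out an interval of beliefs in each core argument. Requirement (S6) imposes the equations on these intervals, and the second and third pairs force $w$ to move a point.

**Theorem 4.3.** *Let $\mathcal E$ be an equation system.*

1. *If a compact convex set $K$ realises $\Sigma(\mathcal E)$, then $\mathcal E$ has a proper tame solution. If $K$ is a polytope, then $\mathcal E$ has a proper PL solution.*
2. *If $\mathcal E$ has a proper tame solution, then a support graph realises $\Sigma(\mathcal E)$. If $\mathcal E$ has a proper rational PL solution, then a finite support graph does.*

Applying this to the single equation $ewe^{-1}=w^2$ gives the following.

**Corollary 4.4.** *Some specification of order one is realised by a support graph with infinitely many constraints, but by no finite linear graph.*

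**Example 3.** Without convexity, every $\Sigma(\mathcal E)$ is realisable. For each $b\in\{0,1\}^4$, give $L_i$ and $R_i$ the belief $b_i$, and give every core argument the belief $(b_1+2b_2+4b_3+8b_4)/15$. Take the disjunction of these sixteen assignments as the only constraint. Requirements (S1), (S3) and (S4) are immediate. The others hold because the belief in any core argument determines the whole assignment.

## 5 Undecidability

A *tile set* is a finite set of unit squares with coloured sides, including a *blank* tile whose sides are all white. A *finite tiling* fills some rectangle with translated copies of the tiles so that adjacent sides match, the boundary is white, and at least one tile is not blank. Kari [6] proved that it is undecidable whether a tile set has a finite tiling.

We represent each occurrence of a tile by a small interval on which a homeomorphism moves points. A tame map can have infinitely many such intervals, so finiteness has to be forced. Put $[f,g]=fgf^{-1}g^{-1}$. The *block equation* in the unknowns $a,b,c,h$ is
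$$h=[u,v],\qquad\text{where } g=chc^{-1},\quad u=[a,g],\quad v=[b,g^{-1}].$$
Below, $Df$ is the right derivative of $f$, and $\operatorname{supp}f$ is the open set of points moved by $f$.

**Lemma 5.1.** *The following hold.*

1. *For every nonempty open interval $O\subseteq[0,1]$, the block equation has a rational PL solution on $[0,1]$ with $h\neq\mathrm{id}$ and all supports in $O$.*
2. *In every tame solution with $h\ne\mathrm{id}$, one of $\log Da$, $\log Db$, $\log Dc$, $\log Dh$ has total variation greater than $1/100$.*

Each occurrence of a tile thus uses a fixed amount of variation, however short its interval is. The next lemma keeps different tiles apart.

**Lemma 5.2.** *Let $g,u,v$ be tame homeomorphisms of a compact interval. If $g$ commutes with $u$ and with $v$, then $g$ fixes every point of $\operatorname{supp}[u,v]$.*

**Proposition 5.3.** *From a tile set $\mathcal T$ one can compute an equation system $\mathcal E(\mathcal T)$ such that:*

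1. *if $\mathcal T$ has a finite tiling, then $\mathcal E(\mathcal T)$ has a proper rational PL solution;*
2. *if $\mathcal E(\mathcal T)$ has a proper tame solution, then $\mathcal T$ has a finite tiling.*

Together with Theorem 4.3, this gives our main result.

**Theorem 5.4.** *From a tile set $\mathcal T$ one can compute a specification $\Sigma$ of order one, with exactly four effectiveness requirements, such that the following are equivalent:*

1. *$\mathcal T$ has a finite tiling.*
2. *$\Sigma$ is realised by a finite support graph.*
3. *$\Sigma$ is realised by a compact convex set.*

**Corollary 5.5.** *Let $\mathfrak K$ be a class of convex epistemic graphs that contains all finite support graphs. Realisability in $\mathfrak K$ is undecidable for specifications of order one. This remains true if the input must prescribe the truth value of every statement $A\perp B\mid G$ with $|G|\le1$. Moreover, the specifications of order one that are not realisable in $\mathfrak K$ are not recursively enumerable.*

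In particular, no sound and complete proof system with checkable proofs can certify that a specification has no linear realisation.

**Corollary 5.6.** *There is no computable function $\beta$ such that every specification of order one on $n$ arguments that has a finite linear realisation has one with at most $\beta(n)$ constraints.*

## 6 Related Work

### 6.1 Conditional Independence

Herrmann [4] proved that implication between embedded multivalued dependencies is undecidable. Li [10] and Kühne and Yashfe [8] did the same for probabilistic independence, and Li had earlier used tilings for a variant of that problem [9]. Our three families of sides follow the encoding of group presentations by Dowling geometries used in [8]. Example 3 shows that the force of our requirements has a different source, namely convexity.

The closest positive result is that of Chvátal, Matúš and Zwólš [1]. Along a conjunctive fork, correlations multiply, and realisability reduces to a linear system for their logarithms. In our setting, each correlation is replaced by a concave function, and multiplication by composition.

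Proposition 3.2 is included as a contrast to the main theorem. Its combinatorial criterion is of the kind known for descending independence relations [11] and, dually, for stable independence [14]. We add the realisation by conflict constraints.

### 6.2 Polyhedral Invariants

Monniaux [12] showed that the existence of polyhedral inductive invariants proving unreachability is undecidable for programs using linear arithmetic. There the input supplies affine maps and guards in six variables. A specification supplies no numbers, and each of our requirements concerns a projection of dimension at most three.

### 6.3 Groups Acting on the Interval

Elliott and Levine [3] proved that solvability of systems of equations with constants is undecidable in Thompson's group $F$, a group of rational PL maps. Our reduction has no constants available and must exclude all tame solutions.

Lemma 5.2 is known for $C^1$ diffeomorphisms whose derivative has bounded variation [7, Lemma 2.10]. Since our maps may have corners, we repeat the argument, including the proof of Kopell's lemma in the form given by Navas [13, Theorem 4.1.1]. The first part of Lemma 5.1 uses the commutator trick usually attributed to Higman. The second is an estimate of the kind used in Thurston's stability theorem [17].

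## 7 Discussion

We can now assess the two demands from the introduction.

**Prescribed influence.** For linear conflict constraints, Proposition 3.2 describes exactly which specifications can be met, and produces small constraint sets. Once linear support is allowed, no algorithm can tell, even when each requirement mentions at most three arguments.

**Tractable constraints.** Reasoning with a finite support graph is easy, but the smallest such graph meeting a specification can be larger than any computable bound. A design tool can regain decidability by limiting the number of constraints and allowing real coefficients. By Corollary 5.6, any computable limit excludes some realisable specifications.

Our results concern exact constraint combinations, and the undecidability results concern closed belief sets. We have not treated soft combinations or strict linear inequalities. The reduction also uses four effectiveness requirements, and we leave open how far this number can be lowered. The case of one such requirement corresponds to the ordinary implication problem over convex sets.

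## References

[1] V. Chvátal, F. Matúš and Y. Zwólš. Patterns of conjunctive forks. arXiv:1608.03949.

[2] A. P. Dawid. Some variations on variation independence. In *Proceedings of AISTATS*, 2001.

[3] L. Elliott and A. Levine. The Diophantine problem in Thompson's group $F$. arXiv:2502.14970.

[4] C. Herrmann. On the undecidability of implications between embedded multivalued database dependencies. *Information and Computation*, 122, 1995. Corrigendum in volume 204, 2006.

[5] A. Hunter, S. Polberg and M. Thimm. Epistemic graphs for representing and reasoning with positive and negative influences of arguments. *Artificial Intelligence*, 281:103236, 2020. arXiv:1802.07489.

[6] J. Kari. Reversibility and surjectivity problems of cellular automata. *Journal of Computer and System Sciences*, 48:149–182, 1994.

[7] S.-h. Kim and T. Koberda. Free products and the algebraic structure of diffeomorphism groups. *Journal of Topology*, 11, 2018. arXiv:1707.06115.

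[8] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[9] C. T. Li. The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint. arXiv:2104.05634.

[10] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

[11] F. Matúš. Ascending and descending conditional independence relations. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, 1992.

[12] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.

[13] A. Navas. *Groups of Circle Diffeomorphisms*. University of Chicago Press, 2011.

[14] M. Niepert, D. Van Gucht and M. Gyssens. Logical and algorithmic properties of stable conditional independence. *International Journal of Approximate Reasoning*, 51, 2010.

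[15] N. Potyka. A polynomial-time fragment of epistemic probabilistic argumentation. arXiv:1811.12083.

[16] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[17] W. P. Thurston. A generalization of the Reeb stability theorem. *Topology*, 13:347–352, 1974.

## 8 Proof Appendix

We use the following elementary facts. A tame map $f$ on $[\alpha,\beta]$ is bi-Lipschitz. Its right derivative $Df$ exists throughout $[\alpha,\beta)$, and $\log Df$ has bounded variation there. Compositions, inverses and restrictions of tame maps are tame, and right derivatives obey the chain rule. A concave increasing homeomorphism whose slopes are bounded away from $0$ and $\infty$ is tame.

### Proof of Proposition 3.2

In a downward closed set,
$$A\perp B\mid G'\ \text{ and }\ G\subseteq G'\quad\text{imply}\quad A\perp B\mid G. \tag{1}$$
Indeed, two points that agree on $G$ agree on $G'$ once their coordinates in $G'\setminus G$ are lowered to $0$.

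**1 ⇒ 2.** Given a requirement $A\not\perp B\mid G$, choose a minimal $G_0\subseteq G$ with $A\not\perp B\mid G_0$. Put $H=G_0\cup\{A,B\}$. Suppose that $H$ fits an independence requirement on a pair $C,C'$. By (1), $C\perp C'\mid H\setminus\{C,C'\}$. So a vector lies in $K_H$ whenever its restrictions lie in $K_{H\setminus\{C\}}$ and $K_{H\setminus\{C'\}}$.

Let $x,y\in K$ agree on $G_0$. Let $z\in[0,1]^H$ agree with $x$ on $G_0\cup\{A\}$ and with $y$ on $B$. For every $V\in H$, the restriction of $z$ to $H\setminus\{V\}$ lies in $K_{H\setminus\{V\}}$. This is witnessed by $x$ if $V=B$ and by $y$ if $V=A$, and it follows from minimality if $V\in G_0$. Thus $z\in K_H$. Hence $A\perp B\mid G_0$, a contradiction.

**2 ⇒ 3.** Let $n=|N|$. For each effectiveness requirement, choose a set $H$ as in condition 2 and impose the conflict constraint
$$\sum_{V\in H}\bigl(1-p(V)\bigr)\ge |H|^2/n^2 .$$
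It holds as soon as one belief in $H$ is $0$. Therefore $K_S$ is defined by the constraints with $H\subseteq S$. For an independence requirement $C\perp C'\mid G$, none of the constraints defining $K_{G\cup\{C,C'\}}$ mentions both $C$ and $C'$. So that requirement holds.

Now let $H$ be chosen for $A\not\perp B\mid G$. Consider the point of $(0,1)^H$ with all coordinates $1-|H|/n^2$. It makes the constraint for $H$ tight and those for proper subsets of $H$ slack. For small $\delta>0$, changing its $(A,B)$-coordinates by $(\delta,-\delta)$ or $(-\delta,\delta)$ keeps it in $K_H$, while changing them by $(\delta,\delta)$ does not. Thus $A\not\perp B\mid H\setminus\{A,B\}$, and (1) gives $A\not\perp B\mid G$.

**3 ⇒ 1** is immediate.

Condition 2 can be checked in NP, and in polynomial time when the order is fixed. For hardness, take a CNF formula with no tautological clause and at most two negative literals per clause. Satisfiability of such formulae is NP-hard, by the usual encoding of 3-colourability.

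Let $N$ consist of the variables and two new arguments $A,B$, and require $A\not\perp B\mid N\setminus\{A,B\}$. For each clause, let $S$ be its set of positive variables. Pad its set of negative variables to a pair $\{C,C'\}$ using $A$ and $B$, and require $C\perp C'\mid N\setminus(S\cup\{C,C'\})$. A set $H\supseteq\{A,B\}$ fits this requirement exactly when making the variables in $H$ true, and the others false, falsifies the clause. So condition 2 is equivalent to satisfiability. ∎

### Proof of Theorem 4.3, part 1

Let the compact convex set $K$ realise $\Sigma(\mathcal E)$. For $x\in K_V$, write
$$K[W\mid V=x]=\{z_W : z\in K,\ z_V=x\}.$$
This is a nonempty compact interval. If $U\perp W\mid V$, then
$$K[W\mid U=x]=\bigcup_{y\in K[V\mid U=x]}K[W\mid V=y]. \tag{2}$$
Put $\mu_{VW}(x)=\max K[W\mid V=x]$. This function is concave on $K_V$.

**Step 1: orientation.** By (S1), choose $a_i\in K_{L_i}$ and $b_i\in K_{R_i}$ that do not occur together in any point of $K$. For a core argument $V$, put
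$$\Lambda_i(V)=K[V\mid L_i=a_i],\qquad \Omega_i(V)=K[V\mid R_i=b_i].$$
By (S2), these two intervals are disjoint when $V\in M_i$. Replacing a coordinate $x_V$ by $1-x_V$ preserves all the hypotheses. We may therefore assume that $\Lambda_1(V)$ lies to the left of $\Omega_1(V)$ for every core argument $V$.

Let $i>1$ and $V\in M_i$. By (S3), $\Lambda_i(V)$ meets $\Lambda_1(V)$ and $\Omega_i(V)$ meets $\Omega_1(V)$. So some point of $\Lambda_i(V)$ is less than some point of $\Omega_i(V)$. As the two intervals are disjoint, $\Lambda_i(V)$ lies to the left of $\Omega_i(V)$.

Write $\ell_i(V)=\max\Lambda_i(V)$ and $r_i(V)=\min\Omega_i(V)$. We have shown that
$$\ell_i(V)<r_i(V)\qquad\text{for }V\in M_i. \tag{3}$$
If $L_i\perp R_j$, then $\Lambda_i(V)$ meets $\Omega_j(V)$. Hence
$$r_j(V)\le\ell_i(V)\qquad\text{for every core }V\text{ and every pair }(i,j)\text{ in (S4)}. \tag{4}$$
Define $J_V=[r_1(V),\ell_4(V)]$. By (3) and (4), this is a nonempty interval in the interior of $K_V$.

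**Step 2: upper endpoints.** Let $i>1$, let $V\prec W$ lie in $M_i$, and write $\mu=\mu_{VW}$. By (S5) and (2), $\ell_i(W)$ is the maximum of $\mu$ on $\Lambda_i(V)$. Choose $z\in K$ with $z_{R_i}=b_i$. By (3),
$$z_V>\ell_i(V)\qquad\text{and}\qquad \mu(z_V)\ge z_W>\ell_i(W)\ge\mu(\ell_i(V)).$$
By concavity, $\mu$ has a positive right derivative at $\ell_i(V)$ and is strictly increasing up to that point. Consequently
$$\mu_{VW}(\ell_i(V))=\ell_i(W). \tag{5}$$

**Step 3: lower endpoints.** Let $V\prec W$, and consider the convex function $\lambda(y)=\min K[V\mid W=y]$. By $V\perp R_1\mid W$ and (2), $r_1(V)$ is the minimum of $\lambda$ on $\Omega_1(W)$. Choose $z\in K$ with $z_{L_1}=a_1$. By (3),
$$z_W<r_1(W)\qquad\text{and}\qquad\lambda(z_W)\le z_V<r_1(V)\le\lambda(r_1(W)).$$
So $\lambda$ is strictly increasing from $r_1(W)$ onwards. Hence $\lambda(r_1(W))=r_1(V)$, and $\lambda(y)>r_1(V)$ for $y>r_1(W)$. This says that $\mu_{VW}(r_1(V))=r_1(W)$.

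Combining this with Step 2 for $i=4$, we see that $\mu_{VW}$ restricts to an increasing bijection $J_V\to J_W$ whenever $V\prec W$.

Put $m=\ell_2(X)$ and $m'=\ell_3(Y)$. By (3) and (4),
$$r_1(X)\le m<r_2(X)\le\ell_4(X),\qquad r_1(Y)\le m'<r_3(Y)\le\ell_4(Y).$$
Thus $m\in J_X$ and $m'\in J_Y$, and $J_X$ is nondegenerate. Since $\prec$ connects the core, every $J_V$ is nondegenerate.

The slopes of $\mu_{VW}$ on $J_V$ are bounded above because $J_V$ is interior to $K_V$. They are bounded below by the positive right derivative at $\ell_4(V)$. So these restrictions are tame, and they are PL if $K$ is a polytope. Inverses below refer to these restrictions.

**Step 4: the equations.** Let $U\prec V\prec W$ and $x\in J_U$. The interval $K[V\mid U=x]$ ends at $\mu_{UV}(x)\le\ell_4(V)$, and $\mu_{VW}$ increases up to $\ell_4(V)$. So (S6) and (2) give
$$\mu_{UW}=\mu_{VW}\,\mu_{UV}\qquad\text{on }J_U. \tag{6}$$
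In particular, $\mu_{UW}$ is a bijection $J_U\to J_W$. For $g\in\Gamma$, define
$$\alpha_g=\mu_{YE_g}^{-1}\,\mu_{XE_g},\qquad \beta_g=\mu_{ZE'_g}^{-1}\,\mu_{YE'_g},\qquad \gamma_g=\mu_{ZE''_g}^{-1}\,\mu_{XE''_g}.$$
For $Q=Q_{fgk}$, equation (6) yields
$$\mu_{YQ}\,\alpha_g=\mu_{XQ},\qquad \mu_{ZQ}\,\beta_f=\mu_{YQ},\qquad \mu_{ZQ}\,\gamma_k=\mu_{XQ}.$$
Hence $\beta_f\alpha_g=\gamma_k$ for every $(f,g,k)\in T$.

The triples $(1,k,k)$ and $(f,1,f)$ give $\gamma_k=\beta_1\alpha_k$ and $\beta_f=\beta_1\alpha_f\alpha_1^{-1}$. Therefore the homeomorphisms $\rho(g)=\alpha_1^{-1}\alpha_g$ of $J_X$ satisfy $\rho(f)\rho(g)=\rho(k)$ for every triple in $T$. They are tame, and PL if $K$ is a polytope.

**Step 5: properness.** Choose $z\in K$ with $z_{L_3}=a_3$ and $z_{E_1}=\ell_3(E_1)$. Then $z_Y\le m'\le\ell_4(Y)$, so $\ell_3(E_1)\le\mu_{YE_1}(z_Y)\le\mu_{YE_1}(m')$. Using (5), (3) and (4), we get
$$\mu_{XE_1}(m)=\ell_2(E_1)<r_2(E_1)\le\ell_3(E_1)\le\mu_{YE_1}(m').$$
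In the same way,
$$\mu_{YE_w}(m')=\ell_3(E_w)<r_3(E_w)\le\ell_2(E_w)\le\mu_{XE_w}(m).$$
Thus $\alpha_1(m)<m'<\alpha_w(m)$, and so $\rho(w)(m)>m$. ∎

### Proof of Theorem 4.3, part 2

Conjugate the given solution by an affine map onto $[\frac14,\frac34]$, reversing orientation if necessary, and extend it by the identity. We obtain a tame solution $\rho$ on $[0,1]$, with all supports in $(\frac14,\frac34)$, and a rational $m$ with $\rho(w)(m)>m$. A rational PL solution remains rational PL. Put $m''=\rho(w)(m)$, and choose a rational $m'$ with $m<m'<m''$.

**Step 1: a realisation that need not be convex.** Form an acyclic graph $\Delta$ with the following arcs:

- $V\to W$ whenever $V\prec W$;
- $L_1\to V$, $L_4\to V$, $V\to R_1$ and $V\to R_4$ for every core argument $V$;
- $L_2\to X$, $E_1\to R_2$, $L_3\to Y$ and $E_w\to R_3$.

Attach a map $\phi_{VW}$ to each arc. The arcs $X\to E_g$, $Y\to E'_g$ and $X\to E''_g$ carry $\rho(g)$, and all other arcs carry the identity. For a directed path $\pi$, let $\phi_\pi$ be the composite of its maps.

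Give every argument the *range* $[0,1]$, with these exceptions:

| $L_2$ | $L_3$ | $L_4$ | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|---|---|
| $[m,1]$ | $[m',1]$ | $[\frac34,1]$ | $[0,\frac14]$ | $[0,m']$ | $[0,m'']$ |

Let $K$ consist of the vectors within these ranges that satisfy $x_W\le\phi_{VW}(x_V)$ on every arc.

*A partial assignment within the ranges extends to a point of $K$ if and only if $x_W\le\phi_\pi(x_V)$ for every path $\pi$ from an assigned $V$ to an assigned $W$.*

Necessity follows from monotonicity. For sufficiency, give each $W$ the least of the following numbers: the top of its range, and the values $\phi_\pi(x_V)$ over all paths $\pi$, possibly empty, from an assigned $V$ to $W$. This retains the assigned values. It respects the ranges, because every argument with an incoming arc has a range starting at $0$. It respects the arcs, because paths can be prolonged and every argument with an outgoing arc has a range ending at $1$.

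We now check the requirements.

For (S1), there is a path from $L_i$ to $R_i$ that carries the identity. The bottom of the range of $L_i$ is less than the top of the range of $R_i$, so these two values are incompatible.

For (S3), there are no paths between the arguments concerned.

For (S4), we show that no path imposes a restriction. All maps preserve $[\frac14,1]$ and $[\frac34,1]$, which settles the cases $j=1$ and $i=4$. The only path from $L_3$ to $R_2$ carries the identity, whose values on $[m',1]$ are at least $m'$. The only path from $L_2$ to $R_3$ carries $\rho(w)$, whose values on $[m,1]$ are at least $m''$.

For the remaining requirements, let $t_B$ denote the top of the range of $B$. We claim that $A\perp B\mid C$ holds provided that:

- some path from $A$ to $B$ passes through $C$; and
- on the range of $A$, the function $\min(\phi_\pi,t_B)$ is the same for all paths $\pi$ from $A$ to $B$.

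Indeed, let $x,y\in K$ with $x_C=y_C$. The assignment $(x_A,x_C,y_B)$ satisfies the conditions for paths from $A$ to $C$ and from $C$ to $B$. By monotonicity, it satisfies the condition for a path from $A$ to $B$ through $C$. It therefore satisfies the conditions for all paths from $A$ to $B$. There are no paths in the reverse directions, so it extends to a point of $K$.

The first condition holds for every requirement in (S2), (S5) and (S6). The second holds for the following reasons.

- If $A=L_4$, every $\phi_\pi$ is the identity on $[\frac34,1]$.
- If $B=R_1$, then $\min(\phi_\pi(x),\frac14)=\min(x,\frac14)$ for every $\pi$.
- If $A$ is $L_2$ or $L_3$, the path is unique.
- In (S6), the two paths from $X$ to $Q_{fgk}$ carry $\rho(f)\rho(g)$ and $\rho(k)$, which are equal. Both paths from $Y$ carry $\rho(f)$, and both paths from $Z$ carry the identity.

Thus $K$ realises $\Sigma(\mathcal E)$.

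**Step 2: changing coordinates.** We choose tame homeomorphisms $\psi_V$ of $[0,1]$ such that $\psi_W\phi_{VW}\psi_V^{-1}$ is concave for every arc. We proceed in a topological order of $\Delta$, using the identity at the sources.

Suppose that $\psi_V$ has been chosen for all parents $V$ of $W$. Put $\theta_V=\phi_{VW}\psi_V^{-1}$, and let $\eta_V(x)$ be the total variation of $\log D\theta_V$ on $[0,x]$. Then $\eta_V$ is bounded and non-decreasing, and $\log D\theta_V-\eta_V$ is non-increasing. Let $\psi_W$ be the indefinite integral of
$$\exp\Bigl(-\sum_V\eta_V\circ\theta_V^{-1}\Bigr),$$
normalised to map $[0,1]$ onto itself. This map is tame. Almost everywhere, the logarithm of the derivative of $\psi_W\theta_V$ equals
$$\text{constant}+(\log D\theta_V-\eta_V)-\sum_{V'\ne V}\eta_{V'}\circ\theta_{V'}^{-1}\circ\theta_V .$$
This is non-increasing, so $\psi_W\theta_V$ is concave. If the $\theta_V$ are rational PL, then each $\exp\eta_V$ is a step function with rational values and rational jump points. In that case $\psi_W$ is rational PL too.

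Apply $\psi_V$ to each coordinate $V$, and then the increasing affine map that takes the new range of $V$ onto $[0,1]$. This preserves all the requirements, and turns $K$ into a set
$$\{y\in[0,1]^N : y_W\le F_{VW}(y_V)\text{ for every arc }V\to W\}.$$
Each $F_{VW}:[0,1]\to\mathbb R$ is concave, with slopes bounded away from $0$ and $\infty$. It is therefore an infimum of affine functions with rational coefficients and positive slopes. In the rational PL case, finitely many of these suffice.

An inequality $p(W)\le a\,p(V)+b$ with $a>0$ is a support constraint for the arc $(W,V)$. Reversing the arcs of $\Delta$ and labelling them $+$ gives the required support graph. ∎

### Proof of Corollary 4.4

Let $\mathcal E$ be the equation $ewe^{-1}=w^2$. It is solved on $\mathbb R$ by $w(x)=x+1$ and $e(x)=2x$. Conjugation by $\arctan$ turns these maps into smooth diffeomorphisms of $[-\pi/2,\pi/2]$, which are tame. By Theorem 4.3, a support graph realises $\Sigma(\mathcal E)$.

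If a finite linear graph realised it, there would be a proper PL solution. Since $\operatorname{supp}w^2=\operatorname{supp}w$, both $e$ and $w$ would fix $\alpha=\inf\operatorname{supp}w$. The chain rule would give $Dw(\alpha)=Dw(\alpha)^2$, so $Dw(\alpha)=1$. Being PL, $w$ would be the identity just to the right of $\alpha$. This contradicts the choice of $\alpha$. ∎

### Proof of Lemma 5.1

**Part 1.** Take a nondegenerate closed interval $I\subset O$ with rational endpoints. Take two non-commuting rational PL maps $a,b$ supported in $I$, and put $h=[a,b]$.

Around a point moved by $h$, choose a small closed interval $I'\subseteq I$ with rational endpoints such that $h^{-1}I'$, $I'$ and $hI'$ are pairwise disjoint. Choose a rational PL map $c$ supported in $O$ with $cI'=I$. Then $g^{-1}I$, $I$ and $gI$ are pairwise disjoint. We have
$$u=a\cdot(ga^{-1}g^{-1}),\qquad v=b\cdot(g^{-1}b^{-1}g).$$
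The bracketed factors are supported in $gI$ and $g^{-1}I$, respectively. They commute with each other and with $a$ and $b$. Hence $[u,v]=[a,b]=h$.

**Part 2.** Suppose that all four variations are at most $\varepsilon=1/100$. Each of the four maps takes the interval onto itself, so its derivative has mean $1$. Their derivatives, and those of their inverses, therefore lie between $\exp(-\varepsilon)$ and $\exp(\varepsilon)$.

Write $\|f\|=\sup_x|f(x)-x|$. Then
$$\|f^{-1}\|=\|f\|,\qquad \|ff'\|\le\|f\|+\|f'\|,\qquad \|kfk^{-1}\|\le\operatorname{Lip}(k)\,\|f\|.$$
It follows that $\|g\|\le\exp(\varepsilon)\|h\|$, and that $\|u\|$ and $\|v\|$ are at most $2\exp(2\varepsilon)\|h\|$.

The words $u$ and $v$ have length eight in $a,b,c,h$. So the functions $\bar u=u-\mathrm{id}$ and $\bar v=v-\mathrm{id}$ are Lipschitz with constant $\exp(8\varepsilon)-1$. Moreover,
$$uv(x)-vu(x)=\bigl(\bar u(vx)-\bar u(x)\bigr)-\bigl(\bar v(ux)-\bar v(x)\bigr).$$
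Since $h=uv(vu)^{-1}$, we obtain
$$\|h\|=\sup_x|uv(x)-vu(x)|\le4\exp(2\varepsilon)\bigl(\exp(8\varepsilon)-1\bigr)\|h\|\le\tfrac12\|h\|.$$
Thus $h=\mathrm{id}$. ∎

### Proof of Lemma 5.2

We first prove Kopell's lemma for tame maps: *if tame maps $f$ and $k$ commute, and $k$ has a fixed point in a component $(\alpha,\beta)$ of $\operatorname{supp}f$, then $k$ is the identity on $(\alpha,\beta)$.*

Replacing $f$ by its inverse if necessary, assume that $f(x)<x$ on $(\alpha,\beta)$. Let $x_0$ be the fixed point. The points $x_n=f^n(x_0)$ are fixed by $k$ and decrease to $\alpha$. The function $Dk$ has a right limit at $\alpha$. This limit is $1$, because $Dk$ has mean $1$ on every $[x_{n+1},x_n)$.

Let $\nu$ be the total variation of $\log Df$. For $x\in[x_1,x_0)$ and $j\ge1$, commutation and the chain rule give
$$Dk^j(x)=Dk^j(f^nx)\cdot\frac{Df^n(x)}{Df^n(k^jx)}.$$
Both $f^i(x)$ and $f^i(k^jx)$ lie in $[x_{i+1},x_i)$, and these intervals are disjoint. So the fraction is at least $\exp(-\nu)$. For fixed $j$, the first factor tends to $1$ as $n\to\infty$. Hence $Dk^j\ge\exp(-\nu)$ on $[x_1,x_0)$, and therefore
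$$|k^{j+1}(x)-k^j(x)|\ge\exp(-\nu)\,|k(x)-x|\qquad\text{for all }j.$$
The sequence $k^j(x)$ is monotone and bounded, so $k(x)=x$. The images of $[x_1,x_0)$ under the powers of $f$ cover $(\alpha,\beta)$. Thus $k$ is the identity on $(\alpha,\beta)$.

Now let $O$ be a component of $\operatorname{supp}g$. Suppose that $u$ moves an endpoint of $O$. That endpoint is a fixed point of $g$ inside a component of $\operatorname{supp}u$. By Kopell's lemma, $g$ is the identity near it, which is impossible. So $u$ preserves $O$, and likewise $v$ does.

Every element of the group generated by $u$ and $v$ commutes with $g$. By Kopell's lemma, its restriction to $O$ is the identity or has no fixed point. Hölder's theorem states that a group acting freely on an open interval by increasing homeomorphisms is abelian (see [7, Theorem 2.2]). Hence $[u,v]$ is the identity on $O$. The supports of $g$ and $[u,v]$ are therefore disjoint. ∎

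### Proof of Proposition 5.3

A *marked tile* is a tile of $\mathcal T$ with a mark from $\{0,1,2\}$ on each side, subject to two conditions:

- every side marked $0$ is white;
- opposite sides do not carry the same nonzero mark.

Its *column type* is the pair of its west and east marks. Its *row type* is the pair of its south and north marks.

Each side with a nonzero mark receives a *label*. For a west or east side, the label consists of its colour, its mark and the row type of the tile. For a south or north side, it consists of its colour, its mark and the column type.

The unknowns of $\mathcal E(\mathcal T)$ are $s,e,w$, together with $a_t,b_t,c_t,h_t$ for each marked tile $t$. The equations are as follows, with empty products read as the identity.

- **(E1)** For each $t$, the unknowns $a_t,b_t,c_t,h_t$ satisfy the block equation.
- **(E2)** For $t\ne t'$, each unknown with index $t$ commutes with each unknown with index $t'$.
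- **(E3)** $se=es$.
- **(E4)** For each label $\xi$,
$$s\Bigl(\prod_{\mathrm{east}(t)=\xi}h_t\Bigr)s^{-1}=\prod_{\mathrm{west}(t)=\xi}h_t,\qquad e\Bigl(\prod_{\mathrm{north}(t)=\xi}h_t\Bigr)e^{-1}=\prod_{\mathrm{south}(t)=\xi}h_t .$$
- **(E5)** $w$ is the product of the $h_t$ whose underlying tile is not blank.

**Part 1.** Take a finite tiling of width $n$. Mark its boundary with $0$. Mark the inner vertical grid lines alternately with $1$ and $2$, and do the same for the inner horizontal lines. Give position $(i,j)$, where $0\le i<n$, the index $i+nj$.

Choose a rational PL homeomorphism $s$ of $[0,1]$ and a point $x$ with $s(x)>x$. The images of $O=(x,s(x))$ under the powers of $s$ are pairwise disjoint. Put $e=s^n$.

Take $a,b,c,h$ supported in $O$ as in Lemma 5.1. Let $a_t$ be the product of the maps $s^kas^{-k}$ over all indices $k$ at which $t$ occurs, and define $b_t,c_t,h_t$ in the same way.

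Equations (E1) and (E2) hold because the intervals $s^kO$ are disjoint, and (E3) is clear. The labelled sides are exactly the inner sides of the tiling. Moving east adds $1$ to the index and moving north adds $n$, so (E4) holds. Define $w$ by (E5). Since a non-blank tile occurs, $w\ne\mathrm{id}$.

**Part 2.** Take a proper tame solution. For $t\ne t'$, equations (E1) and (E2) and Lemma 5.2 show that $a_t,b_t,c_t,h_t$ fix $\operatorname{supp}h_{t'}$ pointwise. In particular, the supports of the $h_t$ are pairwise disjoint. Write $\tau(x)=t$ if $x\in\operatorname{supp}h_t$, and leave $\tau(x)$ undefined if there is no such $t$.

The support of a product of distinct $h_t$ is the union of their supports. So (E4) implies:

- $\tau(x)$ is defined with east label $\xi$ if and only if $\tau(sx)$ is defined with west label $\xi$;
- $\tau(x)$ is defined with north label $\xi$ if and only if $\tau(ex)$ is defined with south label $\xi$.

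*Claim. There is no infinite monotone sequence $x_0,x_1,\dots$ such that all $\tau(x_i)$ are defined and consecutive ones differ.*

Suppose there is one. Some $t$ equals $\tau(x_i)$ for infinitely many $i\ge1$. For each such $i$, the four maps with index $t$ fix $x_{i-1}$ and $x_{i+1}$. They restrict to a tame solution of the block equation on the interval between these two points, and $h_t$ moves $x_i$.

No two such indices are consecutive, so these intervals have disjoint interiors. By Lemma 5.1, each contributes more than $1/100$ to the sum of the total variations of $\log Da_t$, $\log Db_t$, $\log Dc_t$ and $\log Dh_t$. That sum is finite, which proves the claim.

Since $w\ne\mathrm{id}$, there is a point $x$ such that $\tau(x)$ is defined and not blank. Put $\tau_{ij}=\tau(s^ie^jx)$ wherever this is defined. By (E3) and the two properties above, a labelled side of $\tau_{ij}$ always has a neighbouring tile, which carries the same label on the shared side. The two tiles differ, because opposite sides of one tile never carry the same nonzero mark.

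Walk east from $(0,0)$ for as long as the east mark is nonzero. The sequence $s^ix$ is monotone, so by the claim the walk stops, at some $i_1\ge0$. The walks west, south and north likewise stop, at $i_0\le0$, $j_0\le0$ and $j_1\ge0$.

Call row $j$ *good* if, for all $i_0\le i\le i_1$, the tile $\tau_{ij}$ is defined and has the column type of $\tau_{i0}$. Row $0$ is good. In a good row, consecutive tiles meet in labelled sides. Their colours therefore match, and they all have the row type of $\tau_{0j}$.

If row $j$ is good and $0\le j<j_1$, then all its north sides are labelled. Hence row $j+1$ is good, and the colours between the two rows match. The same argument applies southwards. So all rows from $j_0$ to $j_1$ are good.

They form a rectangle with matching colours. Its boundary sides are marked $0$ and are therefore white, and it contains the non-blank tile $\tau_{00}$. This is a finite tiling. ∎

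### Proof of Theorem 5.4

Take $\Sigma=\Sigma(\mathcal E(\mathcal T))$. It has order one, and its only effectiveness requirements are the four in (S1).

The implication 1 ⇒ 2 follows from part 1 of Proposition 5.3 and part 2 of Theorem 4.3. The implication 2 ⇒ 3 holds because support graphs are convex. The implication 3 ⇒ 1 follows from part 1 of Theorem 4.3 and part 2 of Proposition 5.3. ∎

### Proof of Corollary 5.5

The specification of Theorem 5.4 is realisable in $\mathfrak K$ exactly when $\mathcal T$ has a finite tiling. Undecidability follows from [6].

A specification of order one has finitely many extensions that prescribe every statement with $|G|\le1$. It is realisable exactly when one of these is. An algorithm for such complete inputs would therefore decide the general case.

Finally, the tile sets with a finite tiling form a recursively enumerable set that is undecidable. Its complement is not recursively enumerable, and it reduces to the set of unrealisable specifications. ∎

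### Proof of Corollary 5.6

Suppose that $\beta$ exists. Given $\mathcal T$, let $\Sigma$ be as in Theorem 5.4, with $n$ arguments. Consider the following statement:

> There are $2\beta(n)$ non-strict linear inequalities with real coefficients, in the $2^n$ values of a belief distribution, whose belief set is nonempty and realises $\Sigma$.

This is a first-order sentence over the ordered field of real numbers, so its truth is decidable [16].

If $\mathcal T$ has a finite tiling, the sentence is true by Theorem 5.4 and the choice of $\beta$, counting each equality as two inequalities. If the sentence is true, then a compact convex set realises $\Sigma$, and so $\mathcal T$ has a finite tiling. This would decide the finite tiling problem, a contradiction. ∎
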